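# A Face Criterion for Convergence of the Asymmetric Projection Algorithm with Small Steps on Monotone Affine Variational Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract**

Tseng proved that the asymmetric projection algorithm with matrix $\gamma I-F$ solves every solvable monotone affine variational inequality with matrix $Q$, provided that $Q+F$ is symmetric and $\gamma$ is large. For a polyhedral feasible set we replace symmetry by an inequality. We define an index of $F$ from the eigenvectors of $Q$ on the faces that have nonzero imaginary eigenvalues. If the index exceeds $1/2$, then for large $\gamma$ the algorithm converges linearly on every solvable instance. The threshold for $\gamma$ and the bound on the asymptotic rate are independent of the constant term and the starting point. If the index is below $1/2$, and either $F$ is skew-symmetric or those eigenvalues are simple, then some instance has an unstable solution for all large $\gamma$. We also characterize the matrices $F$ that work for large $\gamma$ on every polyhedron and, when $Q$ is not co-coercive, those that work with a single $\gamma$ on every closed convex set. Applications are given to decomposition and to linear complementarity problems.

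KEY WORDS: variational inequality, asymmetric projection, matrix splitting, linear complementarity, linear convergence.

## 1. Introduction

Given a nonempty closed convex set $X\subseteq\Re^n$ and a map $f$, we consider the problem

$$\text{find } x^*\in X \text{ such that } \langle f(x^*),x-x^*\rangle\ge0\quad\text{for all } x\in X. \qquad \mathrm{VI}(X,f)$$

The following is in force throughout.

**Assumption A:** $f(x)=Qx+q$, where $Q$ is positive semi-definite but need not be symmetric.

Fix an $n\times n$ matrix $F$ and put $D=\gamma I-F$, with $\gamma$ large enough that $D$ is positive definite.

**Asymmetric Projection (AP) Algorithm**

Choose $x^0\in X$. For $r\ge0$, let $x^{r+1}$ be the unique point of $X$ with

$$\langle D(x^{r+1}-x^r)+f(x^r),\,x-x^{r+1}\rangle\ge0\qquad\forall\,x\in X.\tag{1.1}$$

The map $x^r\mapsto x^{r+1}$ is Lipschitz continuous, and its fixed points are the solutions. A solution is *stable* if the iterates stay in any prescribed neighborhood of it whenever $x^0$ is close enough to it. We call $F$ *admissible for $X$* if there is a $\gamma_0$ such that, for all $\gamma\ge\gamma_0$ and all $q$ for which a solution exists, the iterates converge to a solution from every $x^0$ and every solution is stable.

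The main result of Tseng [Tse90, Propositions 2, 4 and 5] gives convergence for large $\gamma$ when $Q+F$ is symmetric. Its proof rests on co-coercivity. Marcotte and Wu [MaW95] developed that approach further, and Renaud and Cohen [ReC97] obtained convergence under a relation between $f$ and the asymmetric part of $D$. General asymmetric matrices are allowed in [LaP17] and [Gis21], at the price of a correction step after (1.1).

For saddle point problems, Tseng's choice of $F$ gives the iteration now associated with [ChP11], [Con13] and [Vu13], with extrapolation parameter $\theta=1$. For the Chambolle–Pock method, convergence has since been proved for $\theta>1/2$ [BUG23] and for $0<\theta\le1/2$ [Upa26]. Linear rates on polyhedra are usually derived from error bounds [Tse95]. For linear programs, refined rates appear in [LuY23], and the behavior on unsolvable instances is studied in [ADLL21].

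Two further papers are close to ours in their ideas. Holding and Lestas [HoL17] showed that the limiting motions of projected saddle point dynamics, in continuous time, are linear motions on a face. Wang and Chizat [WaC23] studied local convergence of gradient methods through imaginary eigenvalues, and observed that partial curvature generically removes them. Neither decides the global behavior of (1.1), which need not be nonexpansive and may converge even when the continuous dynamics do not.

We have two aims. The first is a convergence condition for a given polyhedron $X$. We define an index $\kappa(F,X)$ and show that $\kappa(F,X)>1/2$ implies admissibility, with a linear rate (Proposition 1). Tseng's matrices have index $1$ or $+\infty$. The condition is exact in the following sense: it holds if and only if every matrix whose skew-symmetric part is sufficiently near that of $F$ is admissible for $X$ (Corollary 1). It also gives convergence in cases that no condition on $Q$ and $D$ alone can cover (§6).

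The second aim is to determine how far symmetry can be relaxed when $X$ is arbitrary. If $Q$ is not co-coercive, a single $\gamma$ works for all $X$ exactly when $F+\kappa Q$ is symmetric on the null space of $Q+Q^T$ for some $\kappa>1/2$ (Corollary 2).

Our convergence results concern large $\gamma$. We do not compute $\gamma_0$, and we do not improve the explicit step sizes known for particular choices of $F$. For a given polyhedron, we do not decide the admissibility of an individual $F$ with index exactly $1/2$.

In §2 we define the index and prepare two lemmas. In §3 we prove the polyhedral criterion and its sharpness, and in §4 we let $X$ vary. In §5 and §6 we treat generalized linear/quadratic programs and linear complementarity problems.

Norms are Euclidean unless indicated. For a square matrix $B$ we write $\bar B=(B+B^T)/2$ and $\hat B=(B-B^T)/2$. We put

$$N=\ker\bar Q,\qquad G=F+Q,\qquad J=\hat G.$$

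We say $B$ is *symmetric on $N$* if $\langle\hat Bu,v\rangle=0$ for all $u,v\in N$. For a subspace $L$, $P_L$ is the orthogonal projection onto $L$, and $B_L$ is the restriction of $P_LB$ to $L$. For a list $y_1,\dots,y_m$, we write $\operatorname{av}y_k$ for its mean and $\tilde y_k$ for $y_k$ minus the mean.

## 2. A Rotation Index

Let $L$ be a subspace and let $Z_L=\ker Q_L$. If $u\in Z_L$, then $\langle Qu,u\rangle=0$, so $\bar Qu=0$ and $Q_L^Tu=0$. Hence

$$Z_L\subseteq N,\qquad L=Z_L\oplus\operatorname{range}Q_L\quad\text{(orthogonal sum)}.\tag{2.1}$$

A *rotation in $L$ with frequency $\omega>0$* is a pair of nonzero vectors $a,b\in L$ with

$$Q_La=\omega b,\qquad Q_Lb=-\omega a.$$

Equivalently, $a-ib$ is an eigenvector of $Q_L$ for the eigenvalue $i\omega$. Both $\langle Qa,a\rangle=\omega\langle a,b\rangle$ and $\langle Qb,b\rangle=-\omega\langle a,b\rangle$ are non-negative, so both vanish. It follows that

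$$a,b\in N,\qquad \langle a,b\rangle=0,\qquad \langle\hat Qa,b\rangle=\omega\|a\|^2=\omega\|b\|^2.\tag{2.2}$$

Define

$$\kappa(a,b)=-\frac{\langle\hat Fa,b\rangle}{\langle\hat Qa,b\rangle}.$$

Since $\hat D=-\hat F$, this is the asymmetry of $D$ on the plane of the rotation, measured against that of $Q$.

Until the end of §3, $X$ is a polyhedron. Faces are nonempty and include $X$ itself. Let $L(\Phi)$ be the subspace parallel to the affine hull of a face $\Phi$, and let $\mathcal L$ be the finite family of these subspaces. The *index* of $F$ is

$$\kappa(F,X)=\min\{\kappa(a,b)\mid (a,b)\text{ is a rotation in some }L\in\mathcal L\},$$

with value $+\infty$ if there is no rotation. Only finitely many frequencies occur, and the rotations with $\|a\|=1$ form a compact set independent of $F$. So the minimum is attained when rotations exist, and the index is a continuous function of $\hat F$.

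The first lemma assigns an approximate face to a list of points and normal vectors. It uses Hoffman's bound [Hof52]: the distance to the solution set of a consistent linear system is at most a constant times the violation of the system.

**Lemma 1** There is a $C_0\ge1$, depending only on $X$, with the following property. Let $x_1,\dots,x_m\in X$, let $\zeta_k$ belong to the normal cone of $X$ at $x_k$, and put $\pi=\operatorname{av}\langle\zeta_k,\tilde x_k\rangle$. Then $\pi\ge0$, and some face $\Phi$ satisfies

$$\operatorname{av}\operatorname{dist}(x_k,\Phi)\le C_0\sqrt\pi,\qquad \operatorname{av}\|P_{L(\Phi)}\zeta_k\|\le C_0\sqrt\pi .$$

**Proof:** Write $X=\{x\mid s(x)\ge0\}$, where $s(x)=s(0)-Ax$. For each set $I$ of constraint indices, $s_I(X)$ is a polyhedron in the non-negative orthant, so it has a vertex $s_I^*$ minimizing the $\ell_1$-norm over it. The set $\Phi_I=\{x\in X\mid s_I(x)=s_I^*\}$ is a face of $X$, with $\Phi_\emptyset=X$. The rows of $A$ indexed by $I$ are orthogonal to $L(\Phi_I)$. By Hoffman's bound,

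$$\operatorname{dist}(x,\Phi_I)\le C\|s_I(x)-s_I^*\|_1\le2C\|s_I(x)\|_1\qquad\forall\,x\in X.\tag{2.3}$$

Write $\zeta_k=A^T\lambda_k$ with $\lambda_k\ge0$ and $\langle\lambda_k,s(x_k)\rangle=0$. Put $\lambda'=\operatorname{av}\lambda_k$ and $s'=\operatorname{av}s(x_k)$. Then

$$\pi=\operatorname{av}\langle\lambda_k,s'-s(x_k)\rangle=\sum_i\lambda_i's_i'\ge0.$$

Take $I=\{i\mid s_i'\le\sqrt\pi\}$ and $\Phi=\Phi_I$. Averaging (2.3) gives the first estimate. For $i\notin I$ we have $\lambda_i'\le\sqrt\pi$, and only these indices contribute to $P_{L(\Phi)}\zeta_k$. This gives the second. Q.E.D.

Unless $J=0$, the field $p\mapsto Jp$ is not a gradient. On a finite set, however, it agrees with a gradient whose Lipschitz constant does not depend on where the points lie.

We use the Whitney–Glaeser extension theorem (see [ALM17, §1]). Suppose that $\psi_0:S\to\Re$ and $g:S\to\Re^n$, with $S\subseteq\Re^n$, satisfy

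$$|\psi_0(d')-\psi_0(d)-\langle g(d),d'-d\rangle|\le C\|d'-d\|^2,\qquad\|g(d')-g(d)\|\le C\|d'-d\|$$

for all $d,d'\in S$. Then $\psi_0$ extends to a differentiable function on $\Re^n$ whose gradient extends $g$ and is Lipschitz with constant $C_nC$, where $C_n$ depends only on $n$.

**Lemma 2** Let $S\subset\Re^n$ contain $0$ and have at most $\nu$ points. There is a function $\psi$ with $\psi(0)=0$ and $\nabla\psi(d)=Jd$ for all $d\in S$, whose gradient is Lipschitz with a constant $\Lambda$ depending only on $n$, $\nu$ and $\|J\|$.

**Proof:** Take a spanning tree on $S$ of least total length. Put $\psi_0(0)=0$ and require $\psi_0(d')-\psi_0(d)=\langle Jd,d'-d\rangle$ on each edge. This is consistent because the right side changes sign when $d$ and $d'$ are exchanged.

For arbitrary $d,d'\in S$, let $d=d_0,\dots,d_l=d'$ be the path in the tree. No edge of this path is longer than $\|d'-d\|$, since otherwise an exchange would shorten the tree. Thus

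$$|\psi_0(d')-\psi_0(d)-\langle Jd,d'-d\rangle|=\Big|\sum_{i=1}^l\langle J(d_{i-1}-d),d_i-d_{i-1}\rangle\Big|\le\nu^2\|J\|\,\|d'-d\|^2.$$

Apply the extension theorem with $g(d)=Jd$. Q.E.D.

From now on, $\Lambda$ is the constant obtained when $\nu$ is one more than the number of faces of $X$.

## 3. Convergence on Polyhedral Sets

Our main result is the following.

**Proposition 1** Let $X$ be a polyhedron with $\kappa(F,X)>1/2$. There are $\gamma_0,c>0$, depending only on $Q$, $F$ and $X$, such that the following hold for all $\gamma\ge\gamma_0$, all $q$ and all $x^0\in X$.

(a) The differences $x^{r+1}-x^r$ converge. Their limit is zero if and only if $\mathrm{VI}(X,f)$ has a solution.

(b) If a solution exists, then every solution is stable, and $\{x^r\}$ converges to a solution $x^\infty$ with

$$\limsup_{r\to\infty}\|x^r-x^\infty\|^{1/r}\le1-c/\gamma^2.$$

Our Lyapunov function is the variance of the iterates over a sliding window, corrected by the function of Lemma 2. Within each window we compare the iterates with a uniform straight motion parallel to a face. The next lemma controls the deviation from that motion.

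Put $h=1/\gamma$ and $M=I-h\bar G$. Given $W\ge1$ and $h\le1/2$, let

$$m=\lceil W/h\rceil,\qquad t_k=\Big(k-\frac{m+1}2\Big)h,\qquad\mu=\operatorname{av}t_k^2=\frac{h^2(m^2-1)}{12}.$$

Means are taken over $k=1,\dots,m$, so $\operatorname{av}t_k=0$. For points $y_0,\dots,y_m$, put $w_k=(y_k-y_{k-1})/h$, $\sigma^2=\operatorname{av}\|w_k\|^2$ and

$$R=\operatorname{av}\langle Jw_k,\tilde y_k\rangle-\tfrac12\operatorname{av}\langle M\tilde w_k,\tilde w_k\rangle+\frac\Lambda\mu\|\operatorname{av}t_kw_k\|\Big(\|\operatorname{av}t_ky_k\|+\frac h2\|\operatorname{av}t_kw_k\|\Big).$$

Any two of the points $y_k$ are within $mh\sigma$ of each other, so

$$\|\tilde y_k\|\le(W+1)\sigma.\tag{3.1}$$

**Lemma 3** Suppose that $\kappa(F,X)>1/2$. There are $W,h_0,c_1,C_1>0$, depending only on $Q$, $F$ and $X$, with the following property. If $h\le h_0$, $L\in\mathcal L$, $\eta\ge0$ and

$$\operatorname{av}\operatorname{dist}(y_k,L)\le\eta,\quad \operatorname{av}\|P_L((I-hG)w_k+Qy_k)\|\le\eta,\quad\operatorname{av}\langle Q\tilde y_k,\tilde y_k\rangle\le\eta^2,\tag{3.2}$$

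then $R\le-c_1\sigma^2+C_1\eta^2$.

**Proof:** *Step 1: the choice of $W$.* For functions on $[-W/2,W/2]$, let $\operatorname{av}$ denote the integral mean. Consider a function $y$ with

$$y(t)\in L,\qquad\dot y+Q_Ly=0,\qquad\bar Qy(t)\ \text{constant}.\tag{3.3}$$

The span $Y$ of the vectors $\dot y(t)$ is invariant under $Q_L$, because $Q_L\dot y=-\ddot y$. It lies in $N\cap\operatorname{range}Q_L$, so $Q_L$ is skew-symmetric on $Y$ and, by (2.1), invertible there. Decomposing $Y$ into the mutually orthogonal eigenspaces of $Q_L^2$ gives

$$y(t)=\text{const}+\sum_\omega(a_\omega\cos\omega t-b_\omega\sin\omega t),$$

where the $(a_\omega,b_\omega)$ are rotations in $L$ with distinct frequencies. Put $\rho^2=\operatorname{av}\|\dot y\|^2=\sum_\omega\omega^2\|a_\omega\|^2$.

The frequencies belong to a fixed finite set. Integration therefore gives, uniformly in $y$, $L$ and $W\ge1$,

$$\|\operatorname{av}\dot y\|=O(\rho/W),\qquad\|\operatorname{av}ty\|=O(\rho),\qquad\|\operatorname{av}t\dot y\|=O(\rho),$$

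$$\operatorname{av}\langle J\dot y,\tilde y\rangle=\sum_\omega\omega\langle Ja_\omega,b_\omega\rangle+O(\rho^2/W).$$

By (2.2), $\langle Ja_\omega,b_\omega\rangle=(1-\kappa(a_\omega,b_\omega))\,\omega\|a_\omega\|^2$. Hence the quantity

$$R_0(y)=\operatorname{av}\langle J\dot y,\tilde y\rangle-\tfrac12\rho^2+\tfrac12\|\operatorname{av}\dot y\|^2+\frac{12\Lambda}{W^2}\|\operatorname{av}t\dot y\|\,\|\operatorname{av}ty\|$$

equals $\sum_\omega(\frac12-\kappa(a_\omega,b_\omega))\,\omega^2\|a_\omega\|^2+O(\rho^2/W)$. We can thus fix $W$ and $c_0\in(0,1/2]$ so that

$$R_0(y)\le-c_0\rho^2\quad\text{whenever (3.3) holds for some }L\in\mathcal L.\tag{3.4}$$

[If there is no rotation, $y$ is constant and (3.4) is trivial.]

*Step 2: compactness.* Suppose that no $h_0,c_1,C_1$ exist for this $W$. Then for each $j\ge2$ there are data satisfying (3.2) with

$$h\le1/j,\qquad R>-\sigma^2/j+j\eta^2.$$

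Along a subsequence, $L$ is fixed. By (3.1), $|R|\le C\sigma^2$ with $C$ independent of $j$. So $\sigma>0$, and by scaling we may take $\sigma=1$. Then $\eta\to0$ and $\liminf R\ge0$.

Adding a vector of $Z_L$ to all the $y_k$ changes neither (3.2) nor $R$, so we may assume $\operatorname{av}y_k\perp Z_L$. By (3.2), the distance from $\operatorname{av}y_k$ to $L$ tends to zero and $P_LQ\operatorname{av}y_k$ is bounded. Hence $\operatorname{av}y_k$ is bounded, and so are all the $y_k$.

Place $y_k$ at time $-W/2+kW/m$ and interpolate linearly. Since $mh\to W$ and $\sigma=1$, the interpolants are bounded in the Sobolev space $H^1$. Along a subsequence they converge uniformly to a function $y$, and the step functions with values $w_k$ converge weakly in $L^2$ to $\dot y$. In particular, $\rho^2=\operatorname{av}\|\dot y\|^2\le1$. The three conditions in (3.2) pass to the limit and give (3.3).

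Now $\mu\to W^2/12$, and $\operatorname{av}\langle M\tilde w_k,\tilde w_k\rangle=1-\|\operatorname{av}w_k\|^2+O(h)$. Every remaining mean in $R$ is the integral of a uniformly convergent function, or of its product with a weakly convergent one. So by (3.4),

$$\lim R=R_0(y)-\tfrac12(1-\rho^2)\le-c_0\rho^2-\tfrac12(1-\rho^2)\le-c_0,$$

a contradiction. Q.E.D.

**Proof of Proposition 1:** Take the constants of Lemma 3. Let $h\le h_0$ be so small that $D$ and $I-hG$ are positive definite and

$$h(\|\bar G\|+\Lambda)\le1/2,\qquad hC_1C_0^2\le1.$$

These restrictions do not involve $q$ or $x^0$. With $v^r=(x^r-x^{r-1})/h$, the iteration (1.1) reads

$$(I-hG)v^r+f(x^r)+\zeta^r=0,\tag{3.5}$$

where $\zeta^r$ is in the normal cone of $X$ at $x^r$.

*Step 1: a straight motion for each face.* Fix a face $\Phi$ and a point $x_\Phi\in\Phi$, and let $L=L(\Phi)$. Since $I-hG$ is positive definite, there is a unique $d_\Phi\in Z_L$ with $P_{Z_L}((I-hG)d_\Phi+f(x_\Phi))=0$. By (2.1), there is then a $\xi_\Phi^0\in x_\Phi+L$ with $P_L((I-hG)d_\Phi+f(\xi_\Phi^0))=0$. The points $\xi_\Phi^r=\xi_\Phi^0+rhd_\Phi$ lie in the affine hull of $\Phi$ and satisfy

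$$P_L((I-hG)d_\Phi+f(\xi_\Phi^r))=0\qquad\forall\,r.\tag{3.6}$$

Let $S$ consist of $0$ and the vectors $d_\Phi$, and take $\psi$ from Lemma 2. The set $S$ depends on $q$ and $h$, but $\Lambda$ does not.

*Step 2: the Lyapunov function.* For $r\ge0$ define

$$z_k^r=x^{r+k}-\frac1m\sum_{l=1}^mx^{r+l},\qquad p^r=\frac{\operatorname{av}t_kz_k^r}{\mu},$$

$$U^r=\tfrac12\operatorname{av}\langle Mz_k^r,z_k^r\rangle,\qquad V^r=U^r+h\mu\,\psi(p^r).$$

Thus $p^r$ is the least-squares slope of the window. We have $\mu\|p^r\|^2\le\operatorname{av}\|z_k^r\|^2$ and $|\psi(p)|\le\Lambda\|p\|^2/2$, so

$$\tfrac14\operatorname{av}\|z_k^r\|^2\le V^r\le\operatorname{av}\|z_k^r\|^2.\tag{3.7}$$

Fix $r\ge1$ and abbreviate $z_k=z_k^r$ and $v_k=v^{r+k}$. Then $z_k-z_k^{r-1}=h\tilde v_k$ and $\operatorname{av}z_k=0$. Using (3.5) and $I-hG=M-hJ$, we get

$$\begin{aligned}U^r-U^{r-1}&=h\operatorname{av}\langle Mv_k,z_k\rangle-\tfrac{h^2}2\operatorname{av}\langle M\tilde v_k,\tilde v_k\rangle\\&=-h\delta+h^2\big[\operatorname{av}\langle Jv_k,z_k\rangle-\tfrac12\operatorname{av}\langle M\tilde v_k,\tilde v_k\rangle\big],\end{aligned}\tag{3.8}$$

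where $\delta=\operatorname{av}\langle\zeta^{r+k},z_k\rangle+\operatorname{av}\langle Qz_k,z_k\rangle$. Both terms of $\delta$ are non-negative.

Let $\Phi$ be the face that Lemma 1 assigns to the points $x^{r+k}$ and the vectors $\zeta^{r+k}$. Put $d=d_\Phi$ and $y_k=x^{r+k}-\xi_\Phi^{r+k}$ for $k=0,\dots,m$. Then

$$w_k=v_k-d,\qquad z_k=\tilde y_k+t_kd.$$

Lemma 1, (3.5), (3.6) and $d\in N$ show that (3.2) holds with $L=L(\Phi)$ and $\eta=C_0\sqrt\delta$. With $p'=\mu^{-1}\operatorname{av}t_kw_k$, we also have

$$p^r-p^{r-1}=hp',\qquad p^r-d=\mu^{-1}\operatorname{av}t_ky_k,\tag{3.9}$$

$$\operatorname{av}\langle Jv_k,z_k\rangle=\operatorname{av}\langle Jw_k,\tilde y_k\rangle-\mu\langle Jd,p'\rangle.$$

The last term is only of first order in the deviation $y$, and the purpose of $\psi$ is to cancel it. Since $\nabla\psi(d)=Jd$,

$$\psi(p^r)-\psi(p^{r-1})\le h\langle Jd,p'\rangle+h\Lambda\|p^r-d\|\,\|p'\|+\tfrac12h^2\Lambda\|p'\|^2.$$

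Multiplying by $h\mu$ and adding (3.8) gives $V^r-V^{r-1}\le-h\delta+h^2R$. Write $d_r$ for $d$ and $\sigma_r$ for $\sigma$. By Lemma 3 and $hC_1C_0^2\le1$,

$$V^r\le V^{r-1}-c_1h^2\sigma_r^2,\qquad\sigma_r^2=\operatorname{av}\|v^{r+k}-d_r\|^2,\qquad d_r\in S.\tag{3.10}$$

*Step 3: convergence.* By (3.7) and (3.10), $\sigma_r\to0$. Consecutive windows overlap, so $\|d_{r+1}-d_r\|\le\sqrt m(\sigma_r+\sigma_{r+1})\to0$. As $S$ is finite, $d_r$ equals a fixed $d$ for all large $r$, and $v^r\to d$.

Suppose that $x^*$ is a solution. By (3.5) and monotonicity, $\langle(I-hG)v^r,x^r-x^*\rangle\le0$. Dividing by $rh$ and letting $r\to\infty$ gives $\langle(I-hG)d,d\rangle\le0$. Hence $d=0$.

Conversely, whenever $d_r=0$, (3.1) and (3.7) give $V^r\le(W+1)^2\sigma_r^2$. Then (3.10) yields

$$V^r\le\Big(1+\frac{c_1h^2}{(W+1)^2}\Big)^{-1}V^{r-1},\qquad\|x^{r+1}-x^r\|^2\le mh^2\sigma_r^2\le\frac{m}{c_1}V^{r-1}.\tag{3.11}$$

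So if $d=0$, the iterates converge at the rate claimed, and their limit is a fixed point and hence a solution. This proves (a) and the convergence in (b).

*Step 4: stability.* Fix $q$ and $h$. By (3.1), (3.7), (3.9) and (3.10),

$$\|d_r\|\le\|p^r\|+\|p^r-d_r\|\le C\sqrt{V^0},$$

with $C$ independent of $r$ and $x^0$. As $x^0$ tends to a solution $x^*$, so do $x^1,\dots,x^m$, and therefore $V^0\to0$. Since $S$ is finite, all the $d_r$ vanish once $x^0$ is close enough to $x^*$. Then (3.11) holds for every $r\ge1$, and $\sum_{r\ge1}\|x^{r+1}-x^r\|=O(\sqrt{V^0})$. Hence $x^*$ is stable. Q.E.D.

We show next that $1/2$ is the correct threshold.

**Proposition 2** Let $X$ be a polyhedron with $\kappa(F,X)<1/2$. Suppose that $F$ is skew-symmetric, or that the nonzero imaginary eigenvalues of each $Q_L$, $L\in\mathcal L$, are simple. Then for some $q$ there is a solution that is unstable for all large $\gamma$.

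**Proof:** Let the index be attained in $L=L(\Phi)$ at frequency $\omega$. Choose $x^*$ in the relative interior of $\Phi$. The normal cone of $X$ is constant on this relative interior and spans $L^\perp$. Choose $q$ so that $-f(x^*)$ lies in the relative interior of that cone. For $x^r\in\Phi$ near $x^*$, the point $x^{r+1}$ given by

$$x^{r+1}-x^*=T(x^r-x^*),\qquad T=I-D_L^{-1}Q_L=I-h\big(Q_L+hF_LQ_L+O(h^2)\big),$$

satisfies (1.1). Indeed, $D(x^{r+1}-x^r)+f(x^r)$ differs from $f(x^*)$ by a small vector of $L^\perp$. It therefore suffices to find an eigenvalue of $T$ outside the unit disc.

Let $E$ be the complex eigenspace of $Q_L$ for $i\omega$. By (2.2), $Q_L^T=-Q_L$ on $E$. So $i\omega$ is semisimple and its spectral projection is the orthogonal projection $P_E$. For a nonzero $w=a-ib\in E$,

$$\operatorname{Im}(w^*Fw)=2\langle\hat Fa,b\rangle=-\omega\,\kappa(a,b)\|w\|^2.$$

Under either hypothesis, $F_E$ is normal. Hence it has an eigenvalue $\varphi$ with $\operatorname{Im}\varphi=-\omega\,\kappa(F,X)$.

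Under an analytic perturbation, the first-order shifts of a semisimple eigenvalue are the eigenvalues of the first-order perturbation compressed by the spectral projection [Kat66, §II.2.3]. Thus $T$ has an eigenvalue $1-ih\omega-ih^2\omega\varphi+o(h^2)$. Its squared modulus is

$$1+h^2\omega^2\big(1-2\kappa(F,X)\big)+o(h^2),$$

which exceeds $1$ for small $h$. Q.E.D.

**Corollary 1** Let $X$ be a polyhedron. Then $\kappa(F,X)>1/2$ if and only if, for some $\varepsilon>0$, every matrix $F_1$ with $\|\hat F_1-\hat F\|<\varepsilon$ is admissible for $X$.

**Proof:** If the index exceeds $1/2$, use its continuity and Proposition 1. Otherwise, for every $t>0$ the skew-symmetric matrix $\hat F+t\hat Q$ has index $\kappa(F,X)-t<1/2$, and Proposition 2 applies. Q.E.D.

## 4. Conditions Independent of the Feasible Set

Consider the condition

$$F+\kappa Q\ \text{ is symmetric on }N\text{ for some }\kappa>1/2.\tag{4.1}$$

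By (2.2), it gives $\kappa(a,b)=\kappa$ for every rotation in every subspace. Tseng's hypothesis requires $\kappa=1$ and symmetry on all of $\Re^n$.

Condition (4.1) suffices even when $X$ is not polyhedral. The proof tests (1.1) at neighboring iterates as well as at a solution. This device is familiar from the multipliers of Zames and Falb [ZaF68] and from Lyapunov analyses of the Chambolle–Pock method such as [BUG23] and [Upa26].

**Proposition 3** If (4.1) holds, then $F$ is admissible for every nonempty closed convex set $X$, with $\gamma_0$ depending only on $Q$ and $F$.

**Proof:** Let $x^*$ be a solution, and put

$$e^r=x^r-x^*,\quad\Delta^r=x^r-x^{r-1},\quad g_r=\langle f(x^*),e^r\rangle\ge0,\quad u^r=-\gamma\Delta^r+G\Delta^r-Qe^r.$$

By (1.1), $\langle f(x^*),x^r-x\rangle\le\langle u^r,x^r-x\rangle$ for all $x\in X$. Hence, for $r\ge2$,

$$g_r\le\langle u^r,e^r\rangle,\qquad g_r-g_{r-1}\le\langle u^r,\Delta^r\rangle,\qquad g_{r-1}-g_r\le-\langle u^{r-1},\Delta^r\rangle.\tag{4.2}$$

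Let $\tau=|\kappa-1|$. To the first inequality add $\tau$ times the second if $\kappa\ge1$, and $\tau$ times the third if $\kappa<1$. After substituting $e^{r-1}=e^r-\Delta^r$, the terms on the right that contain $e^r$ are, in both cases,

$$-\gamma\langle\Delta^r,e^r\rangle+\langle K\Delta^r,e^r\rangle-\langle Qe^r,e^r\rangle,\tag{4.3}$$

where $K=G+(1-\kappa)Q^T=F+\kappa Q+2(1-\kappa)\bar Q$.

By (4.1), the matrix $H=P_NK+K^TP_N-P_NKP_N$ is symmetric and $P_N(K-H)=0$. Below, $C$ denotes constants depending only on $Q$, $F$ and $\kappa$. Since $\operatorname{dist}(e,N)^2\le C\langle Qe,e\rangle$, we have

$$\langle(K-H)\Delta^r,e^r\rangle\le\langle Qe^r,e^r\rangle+C\|\Delta^r\|^2.$$

With $U_r=\frac12\langle(\gamma I-H)e^r,e^r\rangle$, the expression (4.3) is therefore at most $U_{r-1}-U_r-(\gamma/2-C)\|\Delta^r\|^2$.

For $\kappa\ge1$ we obtain

$$g_r+\tau(g_r-g_{r-1})+U_r-U_{r-1}\le-(\gamma/2+\tau\gamma-C)\|\Delta^r\|^2,$$

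and we set $V_r=U_r+\tau g_r$. For $\kappa<1$ we obtain

$$(1-\tau)g_r+\tau g_{r-1}+U_r-U_{r-1}\le-\tfrac\gamma2\|\Delta^r\|^2+\big(\tfrac{\tau\gamma}2+C\big)\big(\|\Delta^r\|^2+\|\Delta^{r-1}\|^2\big),$$

and we set $V_r=U_r+(\tau\gamma/2+C)\|\Delta^r\|^2$. In both cases

$$V_r\le V_{r-1}-\big(\gamma(\kappa-\tfrac12)-2C\big)\|\Delta^r\|^2.$$

Take $\gamma$ so large that the coefficient in parentheses is positive and $\gamma I-H$ is positive definite. Then $\{x^r\}$ is bounded and $\Delta^r\to0$, so every limit point is a solution. Choosing a limit point as $x^*$, we see that the nonincreasing sequence $\{V_r\}$ tends to zero along a subsequence. Hence $x^r\to x^*$. Finally, for any solution $x^*$ we have $V_1\to0$ as $x^0\to x^*$, which gives stability. Q.E.D.

Planes already show the need for (4.1). [The condition $QN\ne\{0\}$ below says precisely that $Q$ is not *co-coercive*, that is, no $c>0$ satisfies $\langle Qx,x\rangle\ge c\|Qx\|^2$ for all $x$.]

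**Proposition 4** Suppose that (4.1) fails and $QN\ne\{0\}$. For every $\gamma$ such that $D$ is positive definite, there is a two-dimensional subspace $X$ on which (1.1), with $q=0$, fails to converge from some $x^0$. If $Q$ is not symmetric on $N$, one subspace serves for all such $\gamma$.

**Proof:** Put $\alpha(a,b)=\langle\hat Qa,b\rangle$ and $\beta(a,b)=-\langle\hat Fa,b\rangle$. Let $a\in N$, let $\alpha(a,b)\ne0$, and take $X=\operatorname{span}\{a,b\}$. Write $[B]$ for the $2\times2$ matrix of the bilinear form of $B$ in the basis $a,b$, so that $\det[B]=\det[\bar B]+\langle\hat Ba,b\rangle^2$. Then $[Q]$ is nonsingular, and $0$ is the only solution.

The iteration matrix is $[D]^{-1}[D-Q]$. Convergence from all points forces its determinant to be less than $1$. Since $[\bar Q]=\operatorname{diag}(0,\langle Qb,b\rangle)$, this means

$$\det[D-Q]-\det[D]=\alpha(\alpha-2\beta)-\langle Da,a\rangle\langle Qb,b\rangle<0.\tag{4.4}$$

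Suppose first that $Q$ is not symmetric on $N$. For $a,b\in N$, (4.4) reads $\beta/\alpha>1/2$, which does not involve $\gamma$. Assume that it holds for all $a,b\in N$ with $\alpha(a,b)\ne0$. We derive (4.1), a contradiction.

Restrict both forms to $N$. If $\alpha(a,\cdot)\neq0$, the linear forms $\alpha(a,\cdot)$ and $\beta(a,\cdot)$ have a non-negative product. They are therefore proportional: $\beta(a,\cdot)=\kappa_a\alpha(a,\cdot)$, with $\kappa_a>1/2$. Skew-symmetry gives $\kappa_a=\kappa_b$ whenever $\alpha(a,b)\ne0$. Given two such vectors $a,a'$, choose $b$ with $\alpha(a,b)\alpha(a',b)\ne0$ to conclude that $\kappa_a=\kappa_{a'}$. These vectors are dense in $N$. So $\beta=\kappa\alpha$ on $N\times N$ for a single $\kappa>1/2$, which is (4.1).

Suppose now that $Q$ is symmetric on $N$. Since (4.1) fails, $\beta$ does not vanish on $N\times N$. As $N$ is not the union of two proper subspaces, there are $a,b_0\in N$ with $Qa\ne0$ and $\beta(a,b_0)\ne0$. For $b=b_0+tQa$ we have $\alpha(a,b)=t\|Qa\|^2$ and $\langle Qb,b\rangle=O(t^2)$. The difference in (4.4) equals

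$$-2t\,\beta(a,b_0)\|Qa\|^2+O(t^2),$$

which is positive for a small $t$ of the right sign. Q.E.D.

**Corollary 2** (a) $F$ is admissible for every polyhedron if and only if $Q$ is symmetric on $N$ or (4.1) holds.

(b) Suppose that $Q$ is not co-coercive. There is a $\gamma$ for which (1.1) converges for all closed convex $X$, all solvable instances and all $x^0$ if and only if (4.1) holds. In that case every large $\gamma$ has this property.

**Proof:** If $Q$ is symmetric on $N$, then (2.2) excludes rotations, and Proposition 1 applies to every $F$ and every polyhedron. The rest follows from Propositions 3 and 4. Q.E.D.

## 5. Application to Decomposition in Generalized Linear/Quadratic Programming

As in [Tse90, §5], let $X=X_1\times X_2$ and give $Q$ the saddle point structure below, with $Q_1$ and $Q_2$ symmetric positive semi-definite. We allow an arbitrary block $B$ in $F$:

$$Q=\begin{bmatrix}Q_1&A\\-A^T&Q_2\end{bmatrix},\qquad q=\begin{bmatrix}q_1\\q_2\end{bmatrix},\qquad F=\begin{bmatrix}0&0\\B^T&0\end{bmatrix}.$$

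Write $x=(u,v)$, and let $[\cdot]_i^+$ be the projection onto $X_i$. Then (1.1) becomes

$$\begin{aligned}u^{r+1}&=[\,u^r-(Q_1u^r+Av^r+q_1)/\gamma\,]_1^+,\\ v^{r+1}&=[\,v^r-(Q_2v^r-A^Tu^r+q_2-B^T(u^{r+1}-u^r))/\gamma\,]_2^+.\end{aligned}$$

Tseng's method has $B=2A$, and extrapolation with parameter $\theta$ has $B=(1+\theta)A$. The subproblems decompose in the same way for every $B$.

**Proposition 5** $F$ is admissible for $X$ in each of the following cases.

(a) For some $\theta>0$, $\langle u,Bv\rangle=(1+\theta)\langle u,Av\rangle$ for all $u\in\ker Q_1$ and $v\in\ker Q_2$.

(b) $X_1$ and $X_2$ are polyhedral, and $\langle u,Bv\rangle>\langle u,Av\rangle$ for all nonzero $u\in\ker Q_1$ and $v\in\ker Q_2$ that satisfy

$$P_{L_1}Av=\omega u,\qquad P_{L_2}A^Tu=\omega v\tag{5.1}$$

for some $\omega>0$ and some face subspaces $L_i$ of $X_i$.

**Proof:** Case (a) is (4.1) with $\kappa=(1+\theta)/2$.

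For (b), every face subspace of $X$ has the form $L_1\times L_2$. Let $a=(a_1,a_2)$, $b=(b_1,b_2)$ be a rotation in it. By (2.2), the pairs $(u,v)=(b_1,a_2)$ and $(u,v)=(a_1,-b_2)$ lie in $\ker Q_1\times\ker Q_2$ and satisfy (5.1). In each pair, either both vectors vanish or neither does, and at least one pair is nonzero. Summing over the two pairs,

$$\kappa(a,b)=\frac{\sum\langle u,Bv\rangle}{2\sum\langle u,Av\rangle}>\frac12.$$

Apply Proposition 1. Q.E.D.

**Application 1** (A separate extrapolation for each multiplier)

Let $X_1$ be a box, as it is for the multipliers of a linear or quadratic program, and let $X_2$ be polyhedral. Take $B=(I+\Theta)A$, where $\Theta$ is any positive diagonal matrix. The subspace $L_1$ is invariant under $\Theta$, so (5.1) gives

$$\langle u,(B-A)v\rangle=\omega\langle\Theta u,u\rangle>0.$$

For large $\gamma$, the method therefore converges linearly on every solvable instance.

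**Application 2** (Inexact extrapolation)

Let $X_1$ and $X_2$ be polyhedral, and let $\omega_0$ be the least frequency occurring in (b), or $+\infty$ if none occurs. Since (5.1) implies $\langle u,Av\rangle=\omega\|u\|\,\|v\|$, every $B$ with $\|B-2A\|<\omega_0$ satisfies (b). Thus $B$ may be a rounded or sparsified version of $2A$ within this tolerance, and the limit is still an exact solution.

## 6. Application to Linear Complementarity Problems

Let $X$ be the non-negative orthant, so that $\mathrm{VI}(X,f)$ is the problem

$$x\ge0,\qquad Qx+q\ge0,\qquad\langle Qx+q,x\rangle=0.\qquad\text{(LCP)}$$

The matrices $Q_L$ are now the principal submatrices of $Q$. Any strictly lower triangular $F$ turns (1.1) into a Gauss–Seidel sweep. By Proposition 1, taking $F$ to be $-2\kappa$ times the strictly lower triangular part of $\hat Q$ is admissible for every $\kappa>1/2$. The matrix splitting algorithm of [Tse90, §6] is the case $\kappa=1$.

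Often no special choice of $F$ is needed. The genericity argument below is that of partial curvature [WaC23], applied to each principal submatrix.

**Proposition 6** For (LCP), the following are equivalent:

(i) no principal submatrix of $Q$ has a nonzero purely imaginary eigenvalue;

(ii) $F=0$ is admissible;

(iii) every $F$ is admissible.

Moreover, if $\bar Q$ is fixed and has a positive diagonal, then (i) holds for Lebesgue almost every $\hat Q$.

**Proof:** Under (i) the index is $+\infty$, so Proposition 1 gives (iii), which includes (ii). If (i) fails, then $\kappa(0,X)=0$, and Proposition 2 shows that (ii) fails.

For the last claim, fix a nonempty index set $I$ and a nonzero column $u$ of $\bar Q_{II}$, and write $K=\hat Q_{II}$. Suppose that $w$ is an eigenvector of $Q_{II}$ with a nonzero imaginary eigenvalue. By (2.2), $\bar Q_{II}w=0$. So $w$ is an eigenvector of $K$ orthogonal to $u$, and hence to every $K^ju$. This forces

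$$\det[\,u,Ku,\dots,K^{|I|-1}u\,]=0.$$

The determinant is a polynomial in $K$. It is nonzero when $K$ is tridiagonal with nonzero subdiagonal entries in an orthonormal basis starting with $u/\|u\|$. Its zero set is therefore null, and there are finitely many sets $I$. Q.E.D.

Under (i), for large $\gamma$ and on every solvable instance, the ordinary projection iteration $x^{r+1}=[x^r-(Qx^r+q)/\gamma]^+$ converges globally and linearly, where $[\cdot]^+$ is the positive part. So does the ordinary projected Gauss–Seidel iteration

$$x_i^{r+1}=\Big[x_i^r-\Big(\sum_{j<i}Q_{ij}x_j^{r+1}+\sum_{j\ge i}Q_{ij}x_j^r+q_i\Big)\Big/\gamma\Big]^+,\qquad i=1,\dots,n.$$

The last claim of Proposition 6 allows $\bar Q$ to have rank one. If $\bar Q$ has a positive diagonal and rank at most $n-2$, then almost every $Q$ with that symmetric part satisfies (i) and is not symmetric on $N$. For such $Q$ and large $\gamma$, the choice $D=\gamma I$ converges on the orthant but, by Proposition 4, fails on a certain plane. No convergence condition that involves only $Q$ and $D$, and is valid for all $X$, can cover these problems.
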